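\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pro}{\operatorname{Pro}}
\newcommand{\CEA}{\operatorname{CEA}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\begin{document}

\begin{frontmatter}

\title{The Dimension of Strategy Freedom under Retail Competition in Claims Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sets of weights for which a single rule for claims problems can be
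strategy-free are characterized. With $n\ge4$ claimants, such a set can
contain a cell of dimension $n-3$ but none of dimension $n-2$. If $k$
claimants may inflate their claims jointly and $n\ge2k+2$, the largest
dimension is $n-1-2k$. The bound holds for all rules and is attained by
homogeneous, claims monotonic, Lipschitz ones. Fractal sets can be larger:
for $k=1$ and $n\ge5$, rules of the same kind reach Hausdorff dimension
$n-5/2-\epsilon$, and they reach the full dimension $n-1$ if the Lipschitz
condition is weakened to uniform claims continuity. An application concerns
Cournot retailers with known, distinct, constant marginal costs. With four or
more of them, one rule preserves every interior equilibrium that the stock
covers, for all differentiable downward-sloping demand curves. With three, no
rule does.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A supplier whose stock falls short of the orders placed with him faces a
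claims problem in the sense of \cite{ONeill}; see \cite{Thomson} for the
general theory. The rule by which he rations affects the orders he receives.
\cite{Liu} and \cite{Cho} studied when retailers in Cournot competition
respond to a rule by inflating their orders.

From their work \cite{Yamamoto} extracted the axiom of strategy-freedom. It is
indexed by a weight $w$, the vector of the retailers' equilibrium market
shares, which the supplier is supposed to know. Yamamoto showed that the
weights for which a given rule is strategy-free form a null set
(Corollary~4.8 there). He also gave a non-constructive argument that they can
be infinite in number (Corollary~A.2 there).

We ask how large this set of weights can be. In other words, how much of the
equilibrium may remain unknown to the supplier? The shares of $n$ retailers
have $n-1$ degrees of freedom. We find that, for $n\ge4$, all but two of them
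may be unknown. Two suitable linear relations among the shares are enough to
design a homogeneous, claims monotonic, Lipschitz rule that is strategy-free
for all weights satisfying them. No rule at all is strategy-free on a
hypersurface of weights, even a merely topological one. Against joint
inflation by $k$ retailers, where $n\ge2k+2$, the number two becomes $2k$
(Theorem~\ref{thm:cell}). In the original Cournot model, we determine the cost
vectors for which a rule can preserve interior equilibria, given sufficient
stock, without knowledge of the demand (Corollary~\ref{cor:cournot}).

The answer changes if size is measured by Hausdorff dimension. For $n\ge5$,
Yamamoto's null set can have full dimension, under a rule that is homogeneous,
claims monotonic, and uniformly claims continuous. For Lipschitz rules, the
supremum of the dimension lies between $n-5/2$ and $n-2$, and so exceeds the
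dimension of any cell (Theorems~\ref{thm:fractal} and~\ref{thm:tripod}). We do
not determine that supremum; our upper bound comes from Stein's tripod packing
problem.

The mechanism behind the positive results is that the other orders expose an
inflated one. Checking reports against one another is a classical device of
implementation theory \citep{Maskin,Dagan}, but there an agent reports on the
others too, whereas a retailer here sends only her own order. Nor do we use
costs of claiming, as \cite{Zumer} do. The recovery of a sparse nonnegative
error from $2k$ trigonometric moments by linear programming is known
\citep{Donoho} and rests on the neighborliness of cyclic polytopes
\citep{Gale}. We turn it into a claims monotonic rule. The matching
impossibility uses Kneser colorings in the manner of \cite{Sarkaria}. Of our
two fractal sets, one is supplied by a theorem of \cite{Yavicoli}. The other
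is constructed here and was suggested by the two-digit tripod packing in
\citet[Proposition~1.4]{Gowers}.

The plan is the following. Notation is fixed in \S~\ref{sec:prelim}. In
\S~\ref{sec:axiom}, we extend strategy-freedom to coalitions and characterize
the sets of weights that one rule can serve. In \S~\ref{sec:main}, we treat
convex sets, cells, and fractal sets in turn. Open problems are stated in
\S~\ref{sec:concl}. The fractal constructions are carried out in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We follow the conventions of \cite{Yamamoto}. The set of claimants is
$N=\{1,\dots,n\}$, where $n\ge3$. We write $\sum v$ for the sum of the
coordinates of $v$, $\norm v$ for its maximum norm, $e_i$ for the unit vectors,
and $\one$ for $(1,\dots,1)$. The symbols $\le$, $\wedge$, $\vee$ apply
coordinatewise. A \emph{problem} is a pair $(E,c)\in\R_+\times\R_+^N$. A
\emph{rule} $z$ assigns to each problem a vector with
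\[
  0\le z(E,c)\le c,\qquad \sum z(E,c)=E\wedge\sum c .
\]
A \emph{weight} is a member of $\Delta=\{w\in\R_{++}^N\mid\sum w=1\}$. For
$W\subseteq\Delta$, let $K(W)=\{\lambda w\mid\lambda\ge0,\ w\in W\}$.

\begin{defi}
A rule $z$ is
\begin{enumerate}
\item \emph{homogeneous} if $z(\lambda E,\lambda c)=\lambda z(E,c)$ for $\lambda>0$;
\item \emph{claims monotonic} if each $z_i$ is nondecreasing in $c_i$;
\item \emph{uniformly claims continuous} if each $z(E,\cdot)$ is uniformly continuous;
\item \emph{Lipschitz} if it is a Lipschitz function of $(E,c)$;
\item \emph{regular} if it is homogeneous, claims monotonic, and Lipschitz.
\end{enumerate}
\end{defi}

The proportional rule $\Pro(E,c)=\lambda c$ and the constrained equal awards
rule $\CEA(E,c)=c\wedge\lambda\one$, with $\lambda$ chosen in each case to give
the required sum, are regular.

\begin{defi}
Vectors $x,y$ are \emph{ordered} if $x\le y$ or $y\le x$. They are
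\emph{$k$-close} if $x-y$ has at most $k$ positive and at most $k$ negative
coordinates.
\end{defi}

A \emph{$d$-cell} is a set homeomorphic to $\R^d$. We write $\dim$ for covering
dimension and $\dimH$ for Hausdorff dimension. The following results are
standard; see \citet[Theorems III~2 and IV~3]{HW} for the first and
\citet[VIII.7]{Dold} for the second.

\begin{fact}\label{fact:top}
\begin{enumerate}
\item A separable metric space that is a countable union of compact sets of
dimension at most $d$ has dimension at most $d$. So does a subset of $\R^{d+1}$
with empty interior.
\item If $Z$ is closed in an $m$-manifold $Y$, then
$H_j(Y,Y\setminus Z;\Z_2)\cong\check H_c^{m-j}(Z;\Z_2)$. In particular, this
group vanishes if $m-j>\dim Z$.
\end{enumerate}
\end{fact}

\section{A new axiom}\label{sec:axiom}

\subsection{Motivating model}

The retailers' payoffs depend on the vector of quantities delivered to them.
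Suppose that $x$ is a Nash equilibrium of the game in which all orders are
filled, and that the supplier's stock is $E\ge\sum x$. A retailer can still
cause a shortage by ordering a large amount. If the rule then cuts her rivals'
deliveries, she may profit. \citet[Definition~3.1]{Yamamoto} calls a rule $z$
\emph{strategy-free$^w$} if it never cuts them when $x$ is a multiple of $w$:
\begin{equation}\label{eq:sf}
  z_{-i}(E,(c_i,x_{-i}))=x_{-i}
\end{equation}
for all $x=\lambda w$ with $0\le\lambda\le E$, all $i$, and all
$c_i\ge E-\sum x_{-i}$. For smaller $c_i$, equation~\eqref{eq:sf} holds
trivially. A deviator thus reaches only outcomes that she could have reached
without rationing, and $x$ remains an equilibrium.

Our supplier knows only that $x\in K(W)$ for some set $W$ of weights. He needs
one rule that is strategy-free$^w$ for all $w\in W$.

\subsection{Joint inflation}

The same reasoning applies when several retailers inflate their orders together.

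\begin{defi}
Let $k\ge1$. A rule $z$ is \emph{$k$-strategy-free$^w$} if $z(E,c)\ge x$
whenever $x=\lambda w$ with $0\le\lambda\le E$, and $c\ge x$ differs from $x$ in
at most $k$ coordinates. The set of weights $w$ for which this holds is denoted
by $W_k(z)$.
\end{defi}

\begin{rem*}
For $k=1$, this is strategy-freedom$^w$. Indeed, $x\le z(E,c)\le c$ gives
\eqref{eq:sf}. Conversely, in a shortage, \eqref{eq:sf} leaves
$E-\sum x_{-i}\ge x_i$ to claimant~$i$.
\end{rem*}

Call $W\subseteq\Delta$ \emph{$k$-admissible} if any two $k$-close members of
$K(W)$ are ordered. For $k=1$, this says that no two members differ by
$ae_i-be_j$ with $a,b>0$ and $i\ne j$. In Yamamoto's terms, $W$ has no bad pair,
and the ``only if'' part below is then his Lemma~4.7.

\begin{prop}\label{prop:adm}
There is a rule $z$ with $W\subseteq W_k(z)$ if and only if $W$ is $k$-admissible.
\end{prop}
\begin{proof}
Let $W\subseteq W_k(z)$, and let $x,y\in K(W)$ be $k$-close with
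$\sum x\ge\sum y$. The vector $x\vee y$ differs from each of them in at most $k$
coordinates, so $z(\sum x,x\vee y)\ge x\vee y$. Hence $\sum x\ge\sum(x\vee y)$,
that is, $x\ge y$.

Conversely, let $W$ be $k$-admissible. Given $(E,c)$, consider those $x\in K(W)$
with $x\le c$ and $\sum x\le E$ that differ from $c$ in at most $k$ coordinates.
Any two are $k$-close, so they form a chain. Let $y$ be its supremum, or $0$ if
it is empty. Then $y\le c$ and $\sum y\le E$, and
\begin{equation}\label{eq:twostage}
  z(E,c)=y+\Pro\Bigl(E-\sum y,\ c-y\Bigr)
\end{equation}
is a rule as required.
\end{proof}

Two distinct weights are $(n-1)$-close and not ordered. Hence $W_k(z)$ has at
most one member if $k\ge n-1$, and only $k\le n-2$ is of interest.

\section{Main results}\label{sec:main}

The rule just constructed need not be continuous or claims monotonic. We obtain
better rules by computing $y$ with a linear program.

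\begin{defi}
Let $V\subseteq\R^N$ be a linear subspace and $p\in\R^N$. Let $y(E,c)$ maximize
$(p\cdot y,y_1,\dots,y_n)$ lexicographically over the polytope
\[
  \Bigl\{y\in V\Bigm|0\le y\le c,\ \sum y\le E\Bigr\}.
\]
The rule $z^{V,p}$ is given by \eqref{eq:twostage} with $y=y(E,c)$.
\end{defi}

\begin{lem}\label{lem:lp}
The rule $z^{V,p}$ is regular.
\end{lem}
\begin{proof}
Homogeneity is clear. By the theorem of \cite{Hoffman}, for a fixed matrix $A$,
the polyhedron $\{y\mid Ay\le b\}$ is a Lipschitz function of $b$ in the
Hausdorff metric, on the set of $b$ for which it is nonempty. So the maximum of
$p\cdot y$ is Lipschitz in $(E,c)$. Add the constraint that $p\cdot y$ equal
this maximum, and repeat with $y_1,\dots,y_n$. This shows that $y(E,c)$ is
Lipschitz, and therefore so is the rule.

Now raise $c_i$, and let $y$ and $y'$ be the old and the new maximizers. If
$y_i'$ exceeds the old claim, then the new award of $i$ exceeds the old one.
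Otherwise $y'$ was feasible before, so $y'=y$, and the claims monotonicity of
$\Pro$ applies.
\end{proof}

For convex sets of weights and $k=1$, regularity turns out to cost nothing.

\begin{thm}\label{thm:convex}
Every convex $1$-admissible set $W$ is contained in $W_1(z)$ for a regular
rule~$z$.
\end{thm}
\begin{proof}
We may assume $W\ne\emptyset$. By convexity, $V=K(W)-K(W)$ is a linear subspace.
Let $h_j$ be the orthogonal projection of $e_j$ to $V^\perp$, and let $p_j$ be
its Euclidean length. Admissibility says that $ah_i\ne bh_j$ for $i\ne j$ and
$a,b>0$. Thus at most one $h_j$ is zero, and the others point in distinct
directions.

Let $x\in K(W)$, $E\ge\sum x$, and $c=x+ae_i$ with $a\ge0$. It suffices to show
that $v=y(E,c)-x$ is nonnegative. We have $\sum_jv_jh_j=0$ and $v_j\le0$ for
$j\ne i$. Since $x$ is feasible, $p\cdot v\ge0$.

Let $u=h_i/p_i$, or $u=0$ if $h_i=0$, and put $q_j=p_j-u\cdot h_j$. Then $q_j=0$
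if $j=i$ or $h_j=0$, and $q_j>0$ otherwise. From $q\cdot v=p\cdot v\ge0$ we get
$v_jh_j=0$ for all $j\ne i$, and hence also for $j=i$. Therefore $p\cdot v=0$,
and $v$ has at most one nonzero coordinate. Lexicographic maximality gives
$v\ge0$.
\end{proof}

We apply this to Cournot competition. Fix a vector $m$ of marginal costs. A
\emph{market} is a pair $(P,x)$, where $P$ is a differentiable inverse demand
function with $P'<0$, and $x\in\R_{++}^N$ is a Nash equilibrium for the payoffs
$\pi_i(q)=q_i(P(\sum q)-m_i)$. A rule $z$ \emph{preserves} the market if $x$ is a
Nash equilibrium for the payoffs $\pi_i(z(E,\cdot))$ for every $E\ge\sum x$.
Call $m$ \emph{exceptional} if, for some $t$, exactly one cost is above $t$ and
exactly one is below $t$.

\begin{cor}\label{cor:cournot}
If $m$ is not exceptional, then one regular rule preserves all markets. If $m$
is exceptional, then no rule preserves all markets with linear demand. In
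particular, for pairwise distinct costs, a rule preserving all markets exists if
and only if $n\ge4$.
\end{cor}
\begin{proof}
The first-order conditions $x_i=(m_i-P(\sum x))/P'(\sum x)$ place $x$ in the span
$V$ of $\one$ and $m$. If $m$ is not exceptional, then $V$ contains no vector
$ae_i-be_j$ with $a,b>0$ and $i\neq j$. Apply Theorem~\ref{thm:convex} to
$V\cap\Delta$, and use \eqref{eq:sf}.

Let $m$ be exceptional, with $t$ as in the definition. A positive vector
$x=\alpha\one-\beta m$ with $\beta>0$ is an equilibrium for the linear demand
$P(Q)=(\alpha+\sum x-Q)/\beta$. Fix a positive $y=\alpha\one-m$, and let
$x=y+\epsilon(t\one-m)$, where $\epsilon\ne0$ is small and of such a sign that
$\sum x\ge\sum y$. Then $x=y-ae_i+be_j$ for some $i\ne j$, where $b\ge a>0$ are
fixed multiples of $|\epsilon|$.

Suppose that $z$ preserves the markets of both $x$ and $y$. Let $E=\sum x$ and
$c=x\vee y$. In the market of $x$, retailer $i$ can bring about the orders $c$.
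The price does not change and her margin is positive, so $z_i(E,c)\le x_i$. As
$c_{-i}=x_{-i}$, this forces $z(E,c)=x$. In the market of $y$, retailer $j$ earns
$y_j^2$. By bringing about $c$ she earns
\[
  (y_j+b)(y_j-b+a)=y_j^2+ay_j-b(b-a),
\]
which is more when $\epsilon$ is small.
\end{proof}

We turn to the largest cells in $W_k(z)$. The upper bound needs a version of the
Borsuk--Ulam theorem that estimates the dimension of the zero set, in the style
of \cite{Yang}.

\begin{lem}\label{lem:bu}
Let $D\ge2$ and $Y=\{(x,y)\in\R^D\times\R^D\mid x\ne y\}$. If
$\Phi\colon Y\to\R^{D-1}$ is continuous and $\Phi(y,x)=-\Phi(x,y)$, then
$\dim\Phi^{-1}(0)\ge D+1$.
\end{lem}
\begin{proof}
We use coefficients in $\Z_2$. The quotient $\bar Y$ of $Y$ by the exchange of
$x$ and $y$ is a $2D$-manifold homotopy equivalent to $\R P^{D-1}$. The class
$\alpha\in H^1(\bar Y)$ of the double cover $Y\to\bar Y$ has $\alpha^{D-1}\ne0$.

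Suppose $\dim\Phi^{-1}(0)\le D$. The image $\bar Z$ of $\Phi^{-1}(0)$ is closed in
$\bar Y$. It is a countable union of homeomorphic copies of compact subsets of
$\Phi^{-1}(0)$, so $\dim\bar Z\le D$. By Fact~\ref{fact:top},
$H_{D-1}(\bar Y,\bar Y\setminus\bar Z)=0$. Hence the restriction
$H^{D-1}(\bar Y)\to H^{D-1}(\bar Y\setminus\bar Z)$ is injective. But $\Phi$
induces a map $\bar Y\setminus\bar Z\to\R P^{D-2}$ from which the double cover is
pulled back. So $\alpha^{D-1}$ restricts to zero, a contradiction.
\end{proof}

\begin{thm}\label{thm:cell}
Let $1\le k\le n-2$ and $d=1\vee(n-1-2k)$.
\begin{enumerate}
\item For every weight $w$, there is a regular rule $z$ such that $W_k(z)$
contains a $d$-dimensional convex set through $w$.
\item There is no rule $z$ such that $W_k(z)$ contains a $(d+1)$-cell.
\end{enumerate}
\end{thm}
\begin{proof}
(1) We choose $V\ni w$ and $p$ such that $V\cap\Delta\subseteq W_k(z^{V,p})$. In
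each of the two cases below, let $x\in K(V\cap\Delta)$ and $E\ge\sum x$, let
$c\ge x$ agree with $x$ outside a $k$-element set $S$, and let $y=y(E,c)$. We
must show $y\ge x$. Note that $x$ is feasible for the linear program.

If $d=1$, let $V$ be spanned by $w$ and $e_n$, and let $p=e_1$. Write
$x_{-n}=\lambda w_{-n}$ and $y_{-n}=\mu w_{-n}$. Maximality gives
$\mu\ge\lambda$. Some $j<n$ is outside $S$, so $\mu\le\lambda$. Lexicographic
maximality then gives $y_n\ge x_n$.

If $d>1$, let $\omega$ be a primitive $n$th root of unity, $p_j=1/w_j$, and
\[
  V=\Bigl\{u\in\R^N\Bigm|\sum_j\frac{u_j}{w_j}\,\omega^{jt}=0
  \text{ for }t=1,\dots,k\Bigr\}.
\]
These are $2k$ real equations, and $w$ satisfies them, so $V\cap\Delta$ has
dimension at least $d$. Put $v_j=(y_j-x_j)/w_j$. Then $\sum v\ge0$, and $v_j\le0$
for $j\notin S$. Moreover, $\sum_jv_j\omega^{jt}=0$ for $1\le|t|\le k$. On the
unit circle, $q(s)=\prod_{i\in S}|s-\omega^i|^2$ is a trigonometric polynomial of
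degree $k$ with constant term $a_0>0$. Hence
\[
  \sum_{j\notin S}q(\omega^j)v_j=\sum_{j\in N}q(\omega^j)v_j=a_0\sum v\ge0 .
\]
As $q(\omega^j)>0$ for $j\notin S$, the vector $v$ vanishes outside $S$. The
equations for $t=1,\dots,k$ now form a Vandermonde system, and $v=0$.

(2) Suppose otherwise, and let $D=d+2$. Then $K(W_k(z))$ contains a $D$-cell $B$.
By Proposition~\ref{prop:adm}, any two $k$-close members of $B$ are ordered. We
use nothing else about $B$. If $n<2k+2$, we append zero coordinates until
$n=2k+2$, which does not change $d$. Thus we may assume $n\ge2k+2$ and
$D=n-2k+1$.

For distinct $x,y\in B$, write $x\to y$ if $y\ge x$ and they differ in at most $k$
coordinates. If $x\to y$ and $x\to y'$, then $y$ and $y'$ are $k$-close.
Therefore
\begin{equation}\label{eq:chain}
  \{y\mid x\to y\}\text{ is a chain for each }x\in B .
\end{equation}
Let $F_i$ be the set of $x\in B$ such that $x\to y$ for some $y$ with $y_i=x_i$.
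No $x$ belongs to all the $F_i$, since the least of the $n$ witnesses would equal
$x$. So the $F_i$ do not all have dense interior in $B$. After relabeling the
coordinates, there is an open $D$-cell $U\subseteq B$ such that $F_n\cap U$ has
empty interior.

The set
\[
  Z=\{(x,y)\in U\times U\mid x\to y,\ x_n=y_n\}
\]
is closed in the complement of the diagonal, and so is a countable union of
compact sets. By \eqref{eq:chain}, the continuous map $(x,y)\mapsto(x,\sum y)$ is
injective on $Z$. It therefore embeds each compact subset of $Z$ in
$(F_n\cap U)\times\R$, which has empty interior in $U\times\R\cong\R^{D+1}$. By
Fact~\ref{fact:top}, the union of $Z$ and its image $Z'$ under the exchange of
$x$ and $y$ has dimension at most $D$.

Give each $(k+1)$-element set $S\subseteq\{1,\dots,n-1\}$ the color
$(\min S)\wedge(n-1-2k)$. Two sets of the same color intersect: either they have
the same minimum, or both lie among the last $2k+1$ indices. For
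$t=1,\dots,n-1-2k$, define the odd function
\[
  \psi_t(v)=\sum_{S\text{ of color }t}
  \Bigl(\prod_{j\in S}(v_j\vee0)-\prod_{j\in S}((-v_j)\vee0)\Bigr).
\]
If $v$ is positive on a set of color $t$, then it is negative on no set of that
color, and $\psi_t(v)>0$. So if all $\psi_t(v)$ vanish, then $v_{-n}$ has at most
$k$ positive and, by oddness, at most $k$ negative coordinates.

For distinct $x,y\in U$, let
\[
  \Phi(x,y)=\bigl(y_n-x_n,\ \psi_1(y-x),\dots,\psi_{n-1-2k}(y-x)\bigr)\in\R^{D-1}.
\]
If $\Phi(x,y)=0$, then $x_n=y_n$, and $x,y$ are $k$-close and hence ordered. Thus
$\Phi^{-1}(0)\subseteq Z\cup Z'$, which contradicts Lemma~\ref{lem:bu}.
\end{proof}

From now on, $k=1$. Theorem~\ref{thm:cell} might suggest that $W_1(z)$ has
codimension at least two in every sense when $z$ is well behaved. This is false
even for regular rules.

\begin{thm}\label{thm:fractal}
Let $n\ge5$.
\begin{enumerate}
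\item There is a homogeneous, claims monotonic, uniformly claims continuous rule
$z$ with $\dimH W_1(z)=n-1$.
\item For every $\epsilon>0$, there is a regular rule $z$ with
$\dimH W_1(z)>n-5/2-\epsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Proposition~\ref{prop:rule} of the Appendix to the two sets of
Lemma~\ref{lem:sets}.
\end{proof}

The rule in (1) cannot be Lipschitz. To show this, let $G(M)$ be the largest size
of a subset of $\{1,\dots,M\}^3$ in which no two distinct members are $1$-close.
Such sets are called $2$-comparable, and finding $G(M)$ is Stein's tripod packing
problem. Let $\tau=\limsup_M\log G(M)/\log M$. It is known that $G(M)=o(M^2)$, by
an argument of Loh, and that $\tau\ge1.546$
\citep[Proposition~1.10 and Theorem~1.14]{Gowers}.

\begin{thm}\label{thm:tripod}
If $n\ge4$ and $z$ is a Lipschitz rule, then $\dimH W_1(z)<n-2$ and
$\dimH W_1(z)\le n-4+\tau$.
\end{thm}
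\begin{proof}
We may assume $W_1(z)\neq\emptyset$. Let $C$ be a Lipschitz constant and
$K=K(W_1(z))$. We claim that there are no $x,y\in K$, $i\ne j$, and $\delta>0$
with
\begin{equation}\label{eq:nearbad}
  y_i-x_i>C\delta,\qquad x_j-y_j>C\delta,\qquad
  \norm{x_{-i-j}-y_{-i-j}}\le\delta .
\end{equation}
By symmetry, assume $E:=\sum x\ge\sum y$. Let $c=(y_i,x_{-i})$ and
$c'=(x_j,y_{-j})$. Strategy-freedom gives $z(E,c)=x$ and $z_i(E,c')=y_i$. Since
$\norm{c-c'}\le\delta$, we get $y_i-x_i\le C\delta$, which proves the claim.

Fix an integer $R>C+1$. Divide any axis-parallel cube into $M^n$ subcubes of side
$\delta$, indexed by $\{1,\dots,M\}^n$. Let $A$ be the set of indices, in one
residue class modulo $R\Z^n$, of the subcubes that meet $K$. By the claim, no two
members of $A$ differ by $ae_i-be_j$ with $a,b>0$ and $i\ne j$.

Consequently, for each $u\in A$, there is at most one $i$ such that $u+ae_i\in A$
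for some $a>0$. Call it the type of $u$, and let the type be $1$ if there is no
such $i$. Two members of type $i$ cannot differ in just one coordinate other than
$i$. Choose three coordinates other than $i$, and fix the values of the remaining
$n-3$. Among the members of type $i$ with these values, no two are $1$-close, so
there are at most $G(M)$ of them.

In all, at most $nR^nM^{n-3}G(M)$ subcubes meet $K$. Iterating the subdivision
gives, for every $M\ge2$,
\[
  \dimH W_1(z)+1=\dimH K\le\frac{\log\bigl(nR^nM^{n-3}G(M)\bigr)}{\log M}.
\]
The right-hand side is less than $n-1$ for large $M$, and its upper limit is
$n-3+\tau$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

A supplier with enough stock for the equilibrium orders need not know the market
shares in order to deter inflation. With $n\ge2k+2$ retailers, $2k$ suitable
relations among the shares protect against $k$ inflators, and no cell of smaller
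codimension can be protected (Theorem~\ref{thm:cell}). For interior Cournot
equilibria and single deviations, the marginal costs provide such relations
unless they are exceptional (Corollary~\ref{cor:cournot}).

Two problems are left open. The first is to find the supremum of $\dimH W_1(z)$
over regular rules, which for $n\ge5$ we have only placed between $n-5/2$ and
$n-4+\tau$. By Theorem~\ref{thm:tripod}, a rule with
$\dimH W_1(z)=n-4+\sigma$ would prove $\tau\ge\sigma$. The second is whether
Theorem~\ref{thm:fractal} holds for $n=4$. Our construction uses four claimants
to check one another and a fifth to absorb shortages.

\appendix
\renewcommand{\thethm}{\Alph{section}.\arabic{thm}}

\section{Rules strategy-free on fractal sets of weights}

Let $r=n-1\ge4$ and $J=\{1,\dots,r\}$. For $v\in\R^J$, let
$v_{(1)}\le\dots\le v_{(r)}$ be its coordinates in increasing order, and put
\[
  \rho(v)=v_{(r-1)}-v_{(2)},\qquad g(v)=v_{(r-1)}\vee(-v_{(2)}).
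\]
Thus $g(v)\le s$ if and only if at most one coordinate is above $s$ and at most
one is below $-s$. Also $g(v)\ge\rho(v)/2$ and $g(v)\ge|v_{(2)}|$.

A \emph{code} is a nonempty compact set $\Xi\subseteq\R^J$ whose members satisfy
$\xi_r=0$ and $\norm\xi\le1/4$, and such that $\rho(\xi-\eta)>0$ for distinct
$\xi,\eta\in\Xi$. It is \emph{stable} if $\norm{\xi-\eta}\le C\rho(\xi-\eta)$ on
$\Xi$ for some constant $C$. The members of a code will be the logarithms of the
relative shares of the claimants in $J$.

\begin{lem}\label{lem:sets}
There is a code of Hausdorff dimension $r-1$. For every $\epsilon>0$, there is a
stable code of Hausdorff dimension greater than $r-5/2-\epsilon$.
\end{lem}
\begin{proof}
A theorem of \cite{Yavicoli} includes the following. Given finitely many nonzero
linear functions on $\R^d\times\R^d$, there is a compact subset of $\R^d$ of
Hausdorff dimension $d$ such that none of them vanishes at a pair of distinct
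points of the set. Apply this in the space $\{\xi\in\R^J\mid\xi_r=0\}$ to the
functions $(\xi-\eta)_i-(\xi-\eta)_j$ for $i\ne j$, and rescale. Every nonzero
difference then has pairwise distinct coordinates. As $r\ge4$, the set is a code.

For the second assertion, let $\beta_j=(-1)^j\binom{r-1}{j-1}$. Since $r\ge4$, we
have $\sum_{j\in J}\beta_jf(j)=0$ for every polynomial $f$ of degree at most $2$.
By interpolation, there are rationals $\gamma_j$ with
$\sum_{j\in J}(f'(j)+\gamma_jf(j))=0$ for all such $f$. Let $\Lambda$ be the
lattice of pairs $(u,v)\in\Z^J\times\Z^J$ satisfying
\[
  \sum_{j\in J}\Bigl(u_j\bigl(f'(j)+\gamma_jf(j)\bigr)+v_j\beta_jf(j)\Bigr)=0
  \qquad(\deg f\le2).
\]
It has rank at least $2r-3$ and contains $(\one,0)$ and $(0,\one)$. Its key
property is that, for $i\neq j$,
\begin{equation}\label{eq:key}
  0\ne(u,v)\in\Lambda\text{ and }u,v\text{ vanish outside }\{i,j\}
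  \quad\Longrightarrow\quad u_i=u_j\ne0 .
\end{equation}
Indeed, $f(t)=(t-i)(t-j)$ gives $u_i=u_j$. If both are zero, then $f(t)=t-i$ and
$f(t)=t-j$ give $v=0$.

For a positive integer $M$, let
\[
  A=\{5Mu+v\mid(u,v)\in\Lambda,\ u_r=v_r=0,\ \norm u\le M,\ \norm v\le M\}.
\]
Distinct pairs give distinct members, so $|A|\ge\kappa M^{2r-5}$ for some
$\kappa>0$ independent of $M$. Members of $A$ have norm at most $6M^2$.

We show that $\rho(a-a')\ge1$ for distinct $a,a'\in A$. Otherwise
$\rho(a-a')=0$. Then there are $i\ne j$ such that the coordinates of $a-a'$
outside $\{i,j\}$ have a common value, coordinate $i$ is at least that value, and
coordinate $j$ is at most that value. Take the difference of the pairs giving $a$
and $a'$, and subtract multiples of $(\one,0)$ and $(0,\one)$ to make it vanish at
some index outside $\{i,j\}$. The result $(u,v)\in\Lambda$ is nonzero, because the
difference was nonzero and vanished at the index $r$. The vector $5Mu+v$ is zero
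outside $\{i,j\}$, nonnegative at $i$, and nonpositive at $j$. Since
$\norm v\le4M$, both $u$ and $v$ vanish outside $\{i,j\}$, and $u_i\ge0\ge u_j$.
This contradicts \eqref{eq:key}.

Let $b=60M^2$ and $\Xi=\{\sum_{t\ge1}b^{-t}a^t\mid a^t\in A\}$. Its members have
norm at most $1/9$. If the digits of $\xi$ and $\eta$ first differ at place $t$,
then $b^t(\xi-\eta)$ is within $2/9$ of a difference of distinct members of $A$.
Therefore
\[
  b^t\rho(\xi-\eta)\ge1/2,\qquad 1/2\le b^t\norm{\xi-\eta}\le13M^2 .
\]
So $\Xi$ is a stable code. It is self-similar with disjoint pieces, and
\[
  \dimH\Xi=\frac{\log|A|}{\log b}\ge\frac{\log(\kappa M^{2r-5})}{\log(60M^2)},
\]
which tends to $r-5/2$ as $M\to\infty$.
\end{proof}

To obtain a claims monotonic rule, we give each claimant in $J$ a cap that does
not depend on her own claim, in such a way that at most one cap is ever exceeded.

\begin{prop}\label{prop:rule}
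For every code $\Xi$, there is a homogeneous, claims monotonic, uniformly claims
continuous rule $z$ with $\dimH W_1(z)\ge\dimH\Xi+1$. If $\Xi$ is stable, then $z$
can be taken to be regular.
\end{prop}
\begin{proof}
\emph{The weights.} Let $W$ consist of the weights proportional to
$(\exp\xi_1,\dots,\exp\xi_r,t)$ with $\xi\in\Xi$ and $r\le t\le2r$. It is a
diffeomorphic image of $\Xi\times[r,2r]$, so $\dimH W=\dimH\Xi+1$. Consider the
compact set $X=\{\lambda w_J\mid0\le\lambda\le1,\ w\in W\}$. The coordinates of a
member of $X$ are within a factor $2$ of one another, and they are at most
\[
  \theta:=\frac{\exp(1/4)}{r(1+\exp(-1/4))}<\frac1r .
\]

We claim that $g(y-x)>0$ for distinct $x,y\in X$, and that
$\norm{y-x}\le C'g(y-x)$ for a constant $C'$ if $\Xi$ is stable. This is clear if
$x$ or $y$ is zero. Otherwise $u=\log y-\log x$ differs by a multiple of $\one$
from $\eta-\xi$ for some $\xi,\eta\in\Xi$. Hence
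\[
  g(u)\ge\rho(\eta-\xi)/2,\qquad
  \norm u\le|u_{(2)}|+2\norm{\eta-\xi}\le g(u)+2\norm{\eta-\xi}.
\]
If $g(u)=0$, these give $\xi=\eta$ and then $u=0$; so $g(u)>0$. In the stable
case they give $\norm u\le(1+4C)g(u)$. Finally, $y_j-x_j=L_ju_j$, where the
numbers $L_j=\int_0^1x_j^{1-s}y_j^s\,ds$ all lie in some interval $[L,2L]$ with
$L>0$. Thus $g(y-x)\ge Lg(u)$ and $\norm{y-x}\le2L\norm u$, which proves the claim.

\emph{The caps.} Let
\[
  \mu(s)=\max\{\norm{y-x}\mid x,y\in X,\ g(y-x)\le s\}\qquad(s\ge0).
\]
By the claim and compactness, $\mu(s)\to\mu(0)=0$ as $s\to0$. Choose a continuous
function $\chi$ with $\chi(0)=0$ and
\[
  \chi(s)\ge\mu(2s)+s,\qquad \chi(s)\ge s/(1/r-\theta).
\]
If $\Xi$ is stable, choose $\chi$ linear. For $j\in J$ and $c\in[0,1]^N$, define
\[
  \phi_j(c)=\min_{x\in X}
  \Bigl(x_j+\chi\bigl(\norm{c_{J\setminus\{j\}}-x_{J\setminus\{j\}}}\bigr)\Bigr).
\]
This function is nonnegative, continuous, and independent of $c_j$ and $c_n$. It
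is Lipschitz in the stable case. Say that $j$ is \emph{flagged} at $c$ if
$c_j>\phi_j(c)$. We show:
\begin{equation}\label{eq:flag}
  \text{if $i$ is flagged, then each $j\in J\setminus\{i\}$ has $c_j<1/r$
  and is not flagged.}
\end{equation}
Let $x$ attain the minimum for $i$, and let $s$ be the corresponding argument of
$\chi$. Then $\chi(s)<1$, so $c_j\le\theta+s<1/r$. Suppose that $j$ is flagged
too, with minimizer $y$ and argument $s'$. By symmetry, assume $s'\le s$. The
vector $v=y-x$ satisfies $|v_l|\le2s$ for $l\ne i,j$, and
\[
  v_j<c_j-x_j\le s,\qquad v_i\ge c_i-s'-x_i>\chi(s)-s\ge\mu(2s).
\]
Only $v_i$ can be above $2s$, and only $v_j$ can be below $-2s$. So $g(v)\le2s$,
although $\norm v>\mu(2s)$. This contradiction proves \eqref{eq:flag}.

\emph{The rule.} For $c\in[0,1]^N$, let $a=\CEA(1,c_J)$, and define
\[
  \zeta_j(c)=a_j\wedge\Bigl(\phi_j(c)\vee\bigl(1-\sum c_{-j}\bigr)\Bigr)
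  \quad(j\in J),\qquad
  \zeta_n(c)=c_n\wedge\Bigl(1-\sum\zeta_J(c)\Bigr).
\]
Here $\sum c_{-j}$ includes $c_n$. Clearly $0\le\zeta(c)\le c$, and $\zeta(c)=c$
if $\sum c\le1$. An unflagged $j\in J$ receives $a_j\ge c_j\wedge(1/r)$. So by
\eqref{eq:flag},
\begin{equation}\label{eq:full}
  \text{if $i$ is flagged, then $\zeta_j(c)=c_j$ for all $j\in J\setminus\{i\}$.}
\end{equation}

Let $\sum c>1$. If nobody is flagged, then $\sum\zeta_J=1\wedge\sum c_J\ge1-c_n$.
If $i$ is flagged, then $a_i=c_i\wedge(1-\sum c_{J\setminus\{i\}})$ is at least
$1-\sum c_{-i}$. Hence so is $\zeta_i$, and \eqref{eq:full} again gives
$\sum\zeta_J\ge1-c_n$. In both cases $\sum\zeta(c)=1$.

For $j\in J$, the function $\zeta_j$ depends on $c_j$ only through $a_j$, so it is
nondecreasing in $c_j$. It is also nonincreasing in $c_n$, so $\zeta_n$ is
nondecreasing in $c_n$. It follows that
\[
  z(E,c)=E\,\zeta\bigl((c/E)\wedge\one\bigr),\qquad z(0,c)=0,
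\]
is a homogeneous, claims monotonic rule. It is uniformly claims continuous
because $[0,1]^N$ is compact. In the stable case $\zeta$ has a Lipschitz constant
$\ell$. For $E\ge E'>0$, writing $b=c\wedge E\one$ and $b'=c'\wedge E'\one$, we
then have
\[
  \norm{z(E,c)-z(E',c')}\le(E-E')+\ell\norm{(E'/E)b-b'}
  \le(1+\ell)(E-E')+\ell\norm{b-b'} .
\]
Together with $\norm{z(E,c)}\le E$, this shows that $z$ is Lipschitz.

\emph{Strategy-freedom.} Let $x\in K(W)$ with $\sum x\le1$, and let
$c=x+te_i\in[0,1]^N$ with $t>0$. By the definition of $z$, it suffices to show
that $\zeta_{-i}(c)=x_{-i}$.

If $i\in J$, then $\phi_i(c)\le x_i$, so $i$ is flagged, and \eqref{eq:full}
applies to the rest of $J$. Moreover,
$\zeta_i\le x_i\vee(1-\sum x_{-i})=1-\sum x_{-i}$, whence $\zeta_n=x_n$.

If $i=n$, then $c_J=x_J$ and nobody is flagged. Indeed, a flagged $j$ would
remain flagged after a small increase of the claim of another $l\in J$. That
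increase would flag $l$ as well, contrary to \eqref{eq:flag}. Hence
$\zeta_J=a=x_J$.

We conclude that $W\subseteq W_1(z)$.
\end{proof}

\end{document}
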